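# Short Proofs of a Sparsity Guarantee for ℓ₁-Constrained Loss Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit a theorem of Shalev-Shwartz and Srebro. For a convex $\lambda$-Lipschitz loss and a training set with features in $[-1,1]$, a greedy procedure finds a linear predictor that has $O(\lambda^2B^2/\epsilon^2)$ nonzero weights and whose loss is within $\epsilon$ of the best in the $\ell_1$ ball of radius $B$. We first derive this guarantee from a single telescoping inequality, using a modified procedure that carries a residual between iterations. We then prove the theorem for the original procedure, with its step size and stopping rule, by means of one potential function. Both proofs are self-contained, and neither needs conjugate functions, regret bounds, or a lemma on recurrences.

## 1 Outline of main results

Fix a training set $(\mathbf x_1,y_1),\dots,(\mathbf x_m,y_m)$ with $\mathbf x_i\in[-1,1]^n$, and write $\mathbb E$ for the average over it. Let $L$ be a loss that is convex and $\lambda$-Lipschitz in its first argument. We want an $\epsilon$-accurate solution, with few nonzero weights, of

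$$\min_{\mathbf w}\ c(\mathbf w)=\mathbb E[L(\langle\mathbf w,\mathbf x\rangle,y)]\quad\text{s.t.}\quad\|\mathbf w\|_1\le B. \tag{1}$$

The main theorem of Shalev-Shwartz and Srebro [SS08, Thm. 2] says that forward greedy selection, applied to a smoothed loss, returns such a solution with $\|\mathbf w\|_0=O(\lambda^2B^2/\epsilon^2)$; see also [SSZ10]. We give two independent arguments.

- **The guarantee, by a modified procedure (Thm. 1).** We reach $\|\mathbf w\|_0\le\lceil4\lambda^2B^2/\epsilon^2\rceil$ with the same operations per iteration as [SS08]. The proof compares a one-dimensional minimizer with one competitor and sums over the iterations. It involves no derivative or subgradient, and no property of a smoothed loss.
- **The theorem as stated, for the original procedure (Thm. 3).** That procedure stops with $\|\mathbf w\|_0\le1+128\lambda^2B^2/\epsilon^2$. The reason is that the reciprocal of "suboptimality plus tolerance" is bounded, yet grows by a fixed amount at every update but one. The theorem of [SS08] on smooth convex losses is proved along the way (Thm. 2).

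The rate is not new, and our contribution is in the proofs. Maurey's sampling argument [Pis81] shows quickly that a sparse solution exists, but it starts from a solution of Eq. (1). Algorithmic proofs go through smoothing [SS08, YFLC18] or through mirror descent on a dual problem [Bac15, MLVW17].

The closest work to Thm. 1 is that of Asgari and Neely [AN22, AN24]. Our iteration is theirs with the linearized step replaced by an exact minimization. It also has the form of Tseng's alternating minimization [Tse91], and Zhao [Zha26] discusses a related splitting. Their method needs only subgradients, and the analysis in [AN22] combines two regret bounds. The exact minimization, which [SS08] performs as well, lets one comparison replace both. Telescoping a squared residual against the optimum is the drift-plus-penalty idea [Nee10], and we discard the cross term as in Jones's greedy lemma [Jon92].

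The procedure of [SS08] is the Frank–Wolfe method [FW56] on the Moreau envelope [Mor65]. The usual bound on its stopping time has two stages: an induction gives a rate for the suboptimality, and a second argument shows that the tested gap cannot stay large for long [Jag13, BCC+22]. Peña [Peñ23] needs only one recursion, but it controls a smaller gap than the one tested. Our Eq. (7) and Lemma 1 are standard, as is the device of taking reciprocals. The step we have not found elsewhere is to add the tolerance before taking the reciprocal, which replaces both stages by one line.

## 2 Problem Setting

Throughout, $B,\lambda,\epsilon>0$. Call $\mathbf w$ *feasible* if $\|\mathbf w\|_1\le B$, and let $\mathbf w^\star$ solve Eq. (1). For $\boldsymbol\theta\in\mathbb R^n$, choose $j$ maximizing $|\theta_j|$ and put $\mathbf s(\boldsymbol\theta)=-B\,\mathrm{sign}(\theta_j)\,\mathbf e^j$. This vector is feasible and has at most one nonzero entry. For every feasible $\mathbf w$ and every example $\mathbf x$, Hölder's inequality gives

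$$\langle\boldsymbol\theta,\mathbf s(\boldsymbol\theta)\rangle=-B\|\boldsymbol\theta\|_\infty\le\langle\boldsymbol\theta,\mathbf w\rangle
\qquad\text{and}\qquad
|\langle\mathbf s(\boldsymbol\theta)-\mathbf w,\mathbf x\rangle|\le2B. \tag{2}$$

We also use the inequality of arithmetic and geometric means, in the form

$$\lambda|r|\le\frac{r^2}{2\beta}+\frac{\beta\lambda^2}{2}\qquad(r\in\mathbb R,\ \beta>0). \tag{3}$$

Both procedures minimize functions of the form $p\mapsto L(p,y)+(a-p)^2/(2\beta)$. Since $L$ is Lipschitz, such a function is continuous and tends to infinity with $|p|$, so its minimum is attained.

Sec. 3 treats the modified procedure. Secs. 4 and 5 treat the original one and use the following notion.

**Definition 1** *A loss $\tilde L$ is $(1/\beta)$-smooth if it is differentiable in its first argument and, for all $a,d,y$,*

$$0\le\tilde L(a+d,y)-\tilde L(a,y)-\tilde L'(a,y)\,d\le\frac{d^2}{2\beta}.$$

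Integration shows that any convex loss with a $(1/\beta)$-Lipschitz derivative qualifies. (Definition 1 of [SS08] prints the constant as $\beta$, but the step size and the proofs there use $1/\beta$.)

## 3 A greedy algorithm that carries its residual

The algorithm in Fig. 1 stores one number per example, the residual $r_t$. Each iteration selects the signed feature that best cancels the residuals. Every example then moves its prediction to a nearby value $p_t$ of small loss, and passes the difference on to the next iteration.

> INPUT: convex $\lambda$-Lipschitz loss $L$; training set; $B$; $\epsilon$
>
> INITIALIZE: $\beta=4B^2/\epsilon$; $\ T=\lceil4\lambda^2B^2/\epsilon^2\rceil$; $\ r_0=0$ for every example
>
> FOR $t=1,\dots,T$
>
> $\quad\mathbf s_t=\mathbf s(\mathbb E[r_{t-1}\mathbf x])$
>
> $\quad$FOR each example $(\mathbf x,y)$
>
> $\qquad p_t=\arg\min_p\ L(p,y)+\frac1{2\beta}\big(r_{t-1}+\langle\mathbf s_t,\mathbf x\rangle-p\big)^2$
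>
> $\qquad r_t=r_{t-1}+\langle\mathbf s_t,\mathbf x\rangle-p_t$
>
> OUTPUT: $\mathbf w=\frac1T\sum_{t=1}^T\mathbf s_t$

Figure 1: Greedy selection with a carried residual.

**Theorem 1** *Let $L$ be convex and $\lambda$-Lipschitz in its first argument, and let $\|\mathbf x_i\|_\infty\le1$ for all $i$. The output of Fig. 1 is feasible and satisfies*

$$c(\mathbf w)\le c(\mathbf w^\star)+\epsilon\qquad\text{and}\qquad\|\mathbf w\|_0\le\lceil4\lambda^2B^2/\epsilon^2\rceil.$$

**Proof** The output averages $T$ feasible vectors with at most one nonzero entry each, so only its accuracy needs proof. On every example, the minimizer $p_t$ does at least as well as $p=\langle\mathbf w^\star,\mathbf x\rangle$. Hence

$$\mathbb E\Big[L(p_t,y)+\frac{r_t^2}{2\beta}\Big]
\le c(\mathbf w^\star)+\frac{\mathbb E\big[(r_{t-1}+\langle\mathbf s_t-\mathbf w^\star,\mathbf x\rangle)^2\big]}{2\beta}
\le c(\mathbf w^\star)+\frac{\mathbb E[r_{t-1}^2]+4B^2}{2\beta}. \tag{4}$$

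The last step expands the square and applies Eq. (2), by which the cross term $2\langle\mathbb E[r_{t-1}\mathbf x],\mathbf s_t-\mathbf w^\star\rangle$ is nonpositive.

The residual update gives $\langle\mathbf w,\mathbf x\rangle=\frac1T\sum_tp_t+\frac{r_T}{T}$. By the Lipschitz property, convexity, and Eq. (3),

$$T\,L(\langle\mathbf w,\mathbf x\rangle,y)\le\sum_{t=1}^TL(p_t,y)+\lambda|r_T|\le\sum_{t=1}^TL(p_t,y)+\frac{r_T^2}{2\beta}+\frac{\beta\lambda^2}{2}. \tag{5}$$

Average Eq. (5) over the examples, and bound the right side by the sum of Eq. (4) over $t$, in which the residuals telescope. Dividing by $T$ leaves

$$c(\mathbf w)-c(\mathbf w^\star)\le\frac{2B^2}{\beta}+\frac{\beta\lambda^2}{2T}\le\frac\epsilon2+\frac\epsilon2.\qquad\square$$

## 4 The original algorithm on a smooth loss

We turn to the procedure of [SS08]. Its inner algorithm, shown in Fig. 2, minimizes $\tilde c(\mathbf w)=\mathbb E[\tilde L(\langle\mathbf w,\mathbf x\rangle,y)]$ for a smooth loss $\tilde L$.

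> INPUT: $(1/\beta)$-smooth loss $\tilde L$; training set; $B$; tolerance $\delta>0$
>
> INITIALIZE: $\mathbf w_1=\mathbf 0$; $\ C=4B^2/\beta$
>
> FOR $t=1,2,\dots$
>
> $\quad\boldsymbol\theta_t=\nabla\tilde c(\mathbf w_t)$; $\ G_t=\langle\boldsymbol\theta_t,\mathbf w_t\rangle+B\|\boldsymbol\theta_t\|_\infty$
>
> $\quad$IF $G_t\le\delta$, STOP and output $\mathbf w_t$
>
> $\quad\eta_t=\min\{1,G_t/C\}$
>
> $\quad\mathbf w_{t+1}=(1-\eta_t)\mathbf w_t+\eta_t\,\mathbf s(\boldsymbol\theta_t)$

Figure 2: The forward greedy algorithm of [SS08].

Every iterate is feasible, and each update adds at most one nonzero weight. In [SS08] the test is listed after the update. Performing that last update would add at most one more weight and, by the proof below, could not increase $\tilde c$.

**Theorem 2** *Let $\tilde L$ be $(1/\beta)$-smooth, and let $\|\mathbf x_i\|_\infty\le1$ for all $i$. The algorithm in Fig. 2 stops after at most $1+32B^2/(\beta\delta)$ updates, and its output minimizes $\tilde c$ over the feasible set to within $\delta$.*

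**Proof** Let $h_t=\tilde c(\mathbf w_t)-\min_{\|\mathbf w\|_1\le B}\tilde c(\mathbf w)$. By Eq. (2),

$$G_t=\langle\boldsymbol\theta_t,\mathbf w_t-\mathbf s(\boldsymbol\theta_t)\rangle\ge\langle\boldsymbol\theta_t,\mathbf w_t-\mathbf w\rangle\quad\text{for all feasible }\mathbf w. \tag{6}$$

Average Definition 1 over the examples at $a=\langle\mathbf w_t,\mathbf x\rangle$. Use the lower bound with $d=\langle\mathbf w-\mathbf w_t,\mathbf x\rangle$ for a minimizer $\mathbf w$, and the upper bound with $d=\langle\mathbf w_{t+1}-\mathbf w_t,\mathbf x\rangle$, which satisfies $|d|\le2B\eta_t$. With Eq. (6) these give

$$0\le h_t\le G_t\qquad\text{and}\qquad h_{t+1}\le h_t-\eta_tG_t+\tfrac12C\eta_t^2. \tag{7}$$

The first part shows that the output is $\delta$-accurate. The second shows that $h_t$ never increases, because $C\eta_t\le G_t$. It remains to count the updates.

At most one update has $G_t>C$. Indeed, such an update has $\eta_t=1$, so Eq. (7) gives both $h_{t+1}\le C/2$ and $h_{t+1}<h_t-C/2$. A second one would make $h$ negative.

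Every other update has $\eta_t=G_t/C$, and so $h_t-h_{t+1}\ge G_t^2/(2C)$. Since the algorithm did not stop, both $h_t$ and $\delta$ are at most $G_t$. Therefore

$$\frac1{h_{t+1}+\delta}-\frac1{h_t+\delta}=\frac{h_t-h_{t+1}}{(h_{t+1}+\delta)(h_t+\delta)}\ge\frac{G_t^2/(2C)}{(2G_t)^2}=\frac1{8C}.$$

The potential $1/(h_t+\delta)$ never decreases and stays in $(0,1/\delta]$. Hence there are at most $8C/\delta=32B^2/(\beta\delta)$ such updates. $\square$

This count concerns the stopping test itself. The argument in [SS08] bounds only the time until $h_t\le\delta$, which can occur before $G_t\le\delta$.

## 5 The original procedure on a Lipschitz loss

For a Lipschitz loss, the procedure of [SS08] sets $\beta=\epsilon/(2\lambda^2)$ and runs Fig. 2 with tolerance $\delta=\epsilon/2$ on

$$\tilde L(a,y)=\min_p\ L(p,y)+\frac{(a-p)^2}{2\beta}. \tag{8}$$

**Lemma 1** *If $L$ is convex and $\lambda$-Lipschitz in its first argument, then $\tilde L\le L\le\tilde L+\beta\lambda^2/2$, and $\tilde L$ is $(1/\beta)$-smooth.*

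**Proof** We suppress $y$. Fix $a$ and let $p$ attain the minimum in Eq. (8). The competitor $a$ shows that $\tilde L(a)\le L(a)$. Eq. (3) gives $L(a)\le L(p)+\lambda|a-p|\le\tilde L(a)+\beta\lambda^2/2$.

Put $g=(a-p)/\beta$. Using $p$ as a competitor at $a+d$ and expanding the square yields

$$\tilde L(a+d)\le\tilde L(a)+gd+\frac{d^2}{2\beta}\quad\text{for all }d.$$

The function $\tilde L$ is convex, being the minimum over $p$ of a function jointly convex in $(a,p)$. By the last display, its right derivative at $a$ is at most $g$ and its left derivative is at least $g$. Convexity then forces $\tilde L'(a)=g$. The display is thus the upper bound in Definition 1, and the lower bound is convexity. $\square$

We can now prove the main theorem of [SS08], with explicit constants.

**Theorem 3** *Let $L$ be convex and $\lambda$-Lipschitz in its first argument, and let $\|\mathbf x_i\|_\infty\le1$ for all $i$. Run Fig. 2 on the loss in Eq. (8), with $\beta=\epsilon/(2\lambda^2)$ and $\delta=\epsilon/2$. It stops and outputs a feasible $\mathbf w$ with*

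$$c(\mathbf w)\le c(\mathbf w^\star)+\epsilon\qquad\text{and}\qquad\|\mathbf w\|_0\le1+\frac{128\,\lambda^2B^2}{\epsilon^2}.$$

**Proof** By Lemma 1, Thm. 2 applies. It bounds the number of updates, and hence $\|\mathbf w\|_0$, by $1+32B^2/(\beta\delta)=1+128\lambda^2B^2/\epsilon^2$. Since $\beta\lambda^2/2=\epsilon/4$, the same two results give

$$c(\mathbf w)\le\tilde c(\mathbf w)+\frac\epsilon4\le\tilde c(\mathbf w^\star)+\frac{3\epsilon}4\le c(\mathbf w^\star)+\epsilon.\qquad\square$$
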